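\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,parskip}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu_\beta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CPI}{\mathsf{C}_{\mathrm{PI}}}
\newcommand{\CLSI}{\mathsf{C}_{\mathrm{LSI}}}
\newcommand{\Cloc}{\mathsf{C}_{\mathrm{loc}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}
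\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\title{Optimization and Isoperimetric Inequalities via Vector Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Chen and Sridharan that optimizability of $F$ by Gradient Flow yields Poincar\'e and Log-Sobolev Inequalities for $\mu_\beta\propto e^{-\beta F}$ when $\beta\ge\Omega(d)$. We glue two vector fields instead of two Lyapunov potentials, after which the Poincar\'e Inequality takes one integration by parts. The Log-Sobolev Inequality follows from the same identity and a Gaussian change of measure. The only quoted inputs are the Bakry--\'Emery criterion and Rothaus' lemma, and the Poincar\'e Inequality needs neither.

The shorter argument also gives better bounds. If $\Cloc$ is the Poincar\'e constant near the minimizers, we obtain a Poincar\'e constant $2\Cloc+O(1/\beta^2)$ and a Log-Sobolev constant $O(\beta\Cloc+1/\beta)$. Their Weak Poincar\'e Inequality follows by keeping one extra term.
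\end{abstract}

\section{Introduction}

A basic way to sample from a Gibbs measure $\mu_\beta\propto e^{-\beta F}$ on $\R^d$ is to run the Langevin Diffusion
\[
\mathrm{d}w(t)=-\beta\nabla F(w(t))\,\mathrm{d}t+\sqrt2\,\mathrm{d}B(t).
\]
It converges exponentially fast in $\chi^2$ under a Poincar\'e Inequality (PI), and in relative entropy under a Log-Sobolev Inequality (LSI) \citep{BGL}. For large $\beta$ it is, up to a time change, a small perturbation of Gradient Flow. One therefore expects these inequalities to hold when Gradient Flow minimizes $F$. \citet{CS} proved such a theorem, and our purpose is to give a simpler proof of it.

\textbf{Convention.} We normalize $\min F=0$. So that integration by parts makes sense, $F$ is locally Lipschitz (for instance $C^1$, or convex). Inequalities between derivatives are needed only almost everywhere. As in \citet{CS}, asymptotic notation hides the parameters in the assumptions, but not $\beta$, $d$ or $\Cloc$.

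\subsection{Overview of Results}

\paragraph{PI/LSI Results:} We work with the hypotheses of \citet{CS}. The first two originate in \citet{DeSa}.

\begin{definition}[Optimizability]\label{def:opt}
$F$ is optimizable from $\mathcal{Q}\subseteq\R^d$ if there are a twice differentiable $\Phi\ge0$ and a non-decreasing $g$, with $g(0)=0$ and $g>0$ on $(0,\infty)$, such that
\begin{equation}\label{eq:opt}
\ip{\nabla\Phi}{\nabla F}\ge g(F)\quad\text{on }\mathcal{Q}.
\end{equation}
When $\mathcal{Q}=\R^d$ we call $F$ optimizable.
\end{definition}

\begin{assumption}[Self-bounding regularity]\label{ass:reg}
There is a non-decreasing $\rho_\Phi$ such that $|\nabla\Phi|$ and $\|\nabla^2\Phi\|_{\mathrm{op}}$ are both at most $\rho_\Phi(\Phi)$.
\end{assumption}

Chen and Sridharan also require $g(u)\ge m'u-b'$ for some $m',b'>0$, which our theorems do not need. Their main result (Theorem 3.1 of the arXiv version) further assumes a local PI with constant $\Cloc$ and a tail condition, both recalled in Section~\ref{sec:main}. It states that for $\beta\ge\Omega(d)$,
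\begin{equation}\label{eq:CS}
\CPI=O\Big(\Cloc+\frac1\beta\Big),\qquad
\CLSI=O\Big(\Big(S+\frac d\beta+1\Big)(\beta\Cloc+1)\Big).
\end{equation}
Here $S=\int|w|^2\dmu$, and the second bound is for weakly convex $F$ of at least quadratic growth. Under the same hypotheses, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:ours}
\CPI\le2\Cloc+O\Big(\frac1{\beta^2}\Big),\qquad
\CLSI=O\Big(\beta\Cloc+\frac1\beta\Big),
\end{equation}
which implies \eqref{eq:CS}. Our explicit threshold on $\beta$ and our explicit Poincar\'e constant are no larger than those in their general proof (Remark~\ref{rem:constants}).

\paragraph{Weak Poincar\'e Inequalities:} If \eqref{eq:opt} fails on a set $\cS$, the same computation gives a Weak Poincar\'e Inequality (WPI) with error $O(\mu_\beta(\cS))$. This recovers their second theorem; see Theorem~\ref{thm:wpi}.

\paragraph{Technical Approach:} The original proof first builds a globally smooth Lyapunov potential. This takes a piecewise minorant of $g$, a smooth cutoff whose gradient obeys a sign condition, and a Hessian estimate for the glued potential. The new potential has unbounded gradient, so the integration by parts is then carried out with an $F$-dependent weight. However, integration by parts does not require the vector field to be a gradient. Once this requirement is dropped, all of these steps are replaced by the single formula \eqref{eq:field}.

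\subsection{Related Works}

The tools we use are classical. Our contribution is the choice of fields and the resulting short route to the theorem.
\begin{itemize}
\item The closest work is \citet{CS}, and we know of no other proof of their theorem in this generality. We keep their idea of using $\nabla\Phi$ on a ball and the radial direction outside it, their absorption of the error term when $\beta\ge\Omega(d)$, and their treatment of $\cS$ through the oscillation. Combining a tail estimate with a local PI, after centering the test function locally, is the method of \citet{BBCG}. For Polyak--\L{}ojasiewicz functions, \citet{ChewiStromme} and \citet{Gong} obtain Poincar\'e Inequalities from Lyapunov functions built from $F$.

\item Lemma~\ref{lem:hardy} is the weighted form of the vector field extension of Barta's eigenvalue bound; see Theorem 1.7 of \citet{BM}, whose proof is the same computation. For fields of the form $\nabla\log V$ it is the key estimate of \citet{BBCG}.

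\item For the LSI, \citet{CS} quote the Lyapunov criterion of \citet{CGW}. Its proof combines a transport--information estimate, the HWI inequality of \citet{OV}, and Rothaus' lemma. \citet{Liu} gives a heat flow proof of such a criterion. We follow the outline of \citet{CGW} (a moment bound, a defective LSI, then tightening), but replace optimal transport by a change of measure. This kind of perturbation goes back to \citet{AS}. We use it as in Section 2.2 of \citet{CG}, who also compare a log-concave measure with its Gaussian tilt. \citet{ChewiStromme} use a related comparison with a Gaussian, under an upper bound on $\Delta F$ that is not available here.
\end{itemize}

\section{Preliminaries and Technical Background}

\subsection{Isoperimetric Inequalities}\label{sec:prelim}

Write $\cE(\psi)=\int|\nabla\psi|^2\dmu$ and $\osc\psi=\sup\psi-\inf\psi$. For a probability measure $\nu$ and $u\ge0$, let $\Ent_\nu(u)=\int u\log u\,\mathrm{d}\nu-\int u\,\mathrm{d}\nu\,\log\int u\,\mathrm{d}\nu$.

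\begin{definition}[PI, LSI, WPI]
$\CPI$ and $\CLSI$ are the least constants such that, for all smooth $\psi$ with $\cE(\psi)<\infty$,\footnote{The definition of the LSI in \citet{CS} is printed without the square inside the entropy. The criterion they apply yields the standard inequality written here.}
\[
\Var_{\mu_\beta}(\psi)\le\CPI\,\cE(\psi),\qquad \Ent_{\mu_\beta}(\psi^2)\le2\CLSI\,\cE(\psi).
\]
A $(C,\delta)$-WPI is the inequality $\Var_{\mu_\beta}(\psi)\le C\cE(\psi)+\delta(\osc\psi)^2$ for the same $\psi$.
\end{definition}

It suffices to treat bounded $\psi$. Indeed, replacing $\psi$ by $k\tanh(\psi/k)$ increases none of $|\psi|$, $|\nabla\psi|$ and $\osc\psi$. As $k\to\infty$, Fatou's lemma applies to the variance, written as $\frac12\iint(\psi(w)-\psi(w'))^2\dmu\dmu$. In particular a PI gives $\psi\in L^2(\mu_\beta)$, and then Fatou's lemma applies to the entropy as well. From now on, a \emph{test function} is a bounded smooth function with finite $\cE$.

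\subsection{Two Classical Facts}

These are used only for the LSI.

\begin{fact}[Bakry--\'Emery; {\citealp[Corollary 5.7.2]{BGL}}]\label{fact:BE}
If $\nu\propto e^{-H}$ with $\nabla^2H\succeq KI_d$ and $K>0$, then $\Ent_\nu(h^2)\le\frac2K\int|\nabla h|^2\,\mathrm{d}\nu$ for all smooth $h\in L^2(\nu)$.
\end{fact}

\begin{fact}[Rothaus; {\citealp[Lemma 5.1.4]{BGL}}]\label{fact:Rothaus}
Let $\nu$ be any probability measure, let $\psi$ be bounded and measurable, and let $f=\psi-\int\psi\,\mathrm{d}\nu$. Then $\Ent_\nu(\psi^2)\le\Ent_\nu(f^2)+2\int f^2\,\mathrm{d}\nu$.
\end{fact}

\section{Connecting Optimizability and Isoperimetry}\label{sec:main}

The remaining two hypotheses concern $F$ near its minimizers and far from them.

\begin{assumption}[Local PI]\label{ass:local}
For some $l>0$ and some measurable $\cU\supseteq\{F\le l\}$, the measure $\mu_\beta$ conditioned on $\cU$ satisfies a PI with constant $\Cloc$.
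\end{assumption}

In \citet{CS}, $\cU$ is the set of points within distance $r(l)$ of the minimizers. Its shape plays no role here.

\begin{assumption}[Tails]\label{ass:tail}
There are a minimizer $w^\star$ and $r_1,r_2,R>0$ such that, writing $x=w-w^\star$,
\[
\ip{x}{\nabla F(w)}\ge r_1F(w)\quad\text{and}\quad F(w)\ge r_2|x|\qquad\text{whenever }|x|>R.
\]
\end{assumption}

We keep the notation $x=w-w^\star$ throughout. Let $L_\Phi$ be the supremum of $\max\{|\nabla\Phi|,\|\nabla^2\Phi\|_{\mathrm{op}}\}$ over $|x|\le R+1$. Assumption~\ref{ass:reg} serves only to give $L_\Phi\le\rho_\Phi(\max_{|x|\le R+1}\Phi)$. Set
\[
A=\frac{L_\Phi}{g(l)}+\frac1{r_1r_2},\qquad
D=A+d\,\max\Big\{\frac{L_\Phi}{g(l)},\ \frac1{r_1\max\{l,r_2R\}}\Big\}.
\]

\subsection{Main Results: Poincar\'e and Log-Sobolev Inequalities}

\begin{theorem}[PI and LSI]\label{thm:main}
Let $F$ be optimizable, let Assumptions~\ref{ass:reg}, \ref{ass:local} and \ref{ass:tail} hold, and let $\beta\ge4D$.
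\begin{enumerate}
\item We have $\CPI\le2\Cloc+8A^2/\beta^2$.
\item Suppose also that $\nabla^2F\succeq-LI_d$ and $F(w)\ge m|w|^2-b$ for some $L,m,b>0$. Put
\[
M=5\max\Big\{R^2,\frac{4b}m\Big\}+\frac{4d}{\beta r_1m}.
\]
Then the second moment satisfies $S\le M$, and
\[
\CLSI\le\frac2{\beta L}+\frac{12L}{\beta r_1^2m^2}+(1+2\beta LM)\,\CPI.
\]
\end{enumerate}
\end{theorem}

Since $A=O(1)$, $D=O(d)$ and $M=O(1+d/\beta)$, this gives \eqref{eq:ours} for $\beta\ge\Omega(d)$, and hence \eqref{eq:CS}.

\subsection{Main Results: Weak Poincar\'e Inequalities}

\begin{theorem}[WPI]\label{thm:wpi}
Let $F$ be optimizable from the complement of a measurable set $\cS$, let Assumptions~\ref{ass:reg}, \ref{ass:local} and \ref{ass:tail} hold, and let $\beta\ge4D$. Let $G\ge0$ bound $|\nabla F||\nabla\Phi|$ on $\cS\cap\{|x|\le R+1\}$, and put $\kappa=1+G/g(l)$. Then $\mu_\beta$ satisfies a
\[
\big(2\Cloc+8A^2/\beta^2,\ 2\kappa\,\mu_\beta(\cS)\big)\text{-WPI}.
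\]
If the local PI is weakened to a $(\Cloc,\delta_{\mathrm{loc}})$-WPI, the same holds with $2\delta_{\mathrm{loc}}$ added to the second parameter.
\end{theorem}

For this result \citet{CS} also assume $|\nabla F|\le\rho_F(F)$ with $\rho_F$ non-decreasing. One may then take $G=L_\Phi\,\rho_F(\max_{|x|\le R+1}F)$.

\section{High-Level Proof Ideas}

The complete proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Proving a PI:} For any vector field $X$, integration by parts gives
\[
\int\big(\beta\ip X{\nabla F}-\Div X-|X|^2\big)f^2\dmu\le\cE(f).
\]
So we want a bounded field with divergence at most $O(d)$, along which $F$ never decreases and increases at unit rate outside $\cU$. A multiple of $\nabla\Phi$ does this on a ball, and a normalized radial field does it outside. The condition on $\ip X{\nabla F}$ is preserved by pointwise convex combinations, so we may interpolate with any Lipschitz cutoff $\chi$.

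This is where fields are easier than potentials. When potentials are glued, $\nabla\chi$ enters the leading term $\beta\ip X{\nabla F}$, and its sign must be controlled. When fields are glued, $\nabla\chi$ enters only the divergence, where it costs a constant.

\paragraph{Proving an LSI:} A radial field of linear growth bounds $\int|w|^2f^2\dmu$. This is the cost of passing from $\mu_\beta$ to the strongly log-concave measure proportional to $e^{-\beta L|w|^2}\mu_\beta$, to which Fact~\ref{fact:BE} applies.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:hardy}
Let $X:\R^d\to\R^d$ be locally Lipschitz. Let $W$ be measurable and bounded below, with $W\le\beta\ip X{\nabla F}-\Div X-|X|^2$ almost everywhere. Then $\int Wf^2\dmu\le\cE(f)$ for every test function $f$.
\end{lemma}

\begin{proof}
If $f$ has compact support, the divergence of the Lipschitz field $f^2e^{-\beta F}X$ integrates to zero. Hence
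\[
\int\big(\beta\ip X{\nabla F}-\Div X\big)f^2\dmu=2\int\ip{fX}{\nabla f}\dmu\le\int|X|^2f^2\dmu+\cE(f).
\]
In general, apply this to $f_k=f\,\eta(\cdot/k)$, where $\eta$ is smooth and compactly supported with $\eta(0)=1$. Then $\cE(f_k)\to\cE(f)$ by dominated convergence, and Fatou's lemma applies to $Wf_k^2$.
\end{proof}

\paragraph{Part 1: The vector field.} Let $\chi=\min\{1,(|x|-R)_+\}$ and define
\begin{equation}\label{eq:field}
X=(1-\chi)X_1+\chi X_2,\qquad X_1=\frac{\nabla\Phi}{g(l)},\qquad X_2=\frac{x}{r_1\max\{l,r_2|x|\}}.
\end{equation}
This field is locally Lipschitz. Recall that $F>l$ outside $\cU$. On $|x|\le R+1$, by \eqref{eq:opt} and the definition of $L_\Phi$,
\[
\ip{X_1}{\nabla F}\ge\frac{g(F)}{g(l)}\ge\one_{\cU^c},\qquad |X_1|\le\frac{L_\Phi}{g(l)},\qquad \Div X_1\le\frac{dL_\Phi}{g(l)}.
\]
On $|x|>R$, by Assumption~\ref{ass:tail} and because the denominator of $X_2$ is non-decreasing in $|x|$,
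\[
\ip{X_2}{\nabla F}\ge\frac{F}{\max\{l,r_2|x|\}}\ge\one_{\cU^c},\qquad |X_2|\le\frac1{r_1r_2},\qquad \Div X_2\le\frac d{r_1\max\{l,r_2R\}}.
\]
Take convex combinations of these bounds. The only additional term is $\ip{\nabla\chi}{X_2-X_1}$ in the divergence. It is at most $A$, since $|\nabla\chi|\le\one_{\{R\le|x|\le R+1\}}$. Thus, almost everywhere,
\begin{equation}\label{eq:three}
\ip X{\nabla F}\ge\one_{\cU^c},\qquad |X|\le A,\qquad \Div X\le D.
\end{equation}

\paragraph{Part 2: Proving a PI.} Let $t=\beta/(4A^2)$. By \eqref{eq:three} and $\beta\ge4D$,
\[
\beta\ip{tX}{\nabla F}-\Div(tX)-|tX|^2\ \ge\ t\beta\Big(\one_{\cU^c}-\frac14-\frac14\Big)=\frac{\beta^2}{8A^2}\big(1-2\cdot\one_{\cU}\big).
\]
Lemma~\ref{lem:hardy}, applied to $tX$, therefore gives for every test function $f$
\begin{equation}\label{eq:localize}
\int f^2\dmu\le2\int_\cU f^2\dmu+\frac{8A^2}{\beta^2}\,\cE(f).
\end{equation}
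Given a test function $\psi$, take $f=\psi-\mu_\beta(\cU)^{-1}\int_\cU\psi\dmu$. Then $\Var_{\mu_\beta}(\psi)\le\int f^2\dmu$, while $\int_\cU f^2\dmu\le\Cloc\,\cE(\psi)$ by Assumption~\ref{ass:local}. This proves the first claim.

\paragraph{Part 3: Proving an LSI.}\mbox{}

\emph{Step a: A moment bound.} Put $s=\sqrt{b/m}$ and $R_1=\max\{R,2s\}$. Since $F(w^\star)=0$, quadratic growth gives $|w^\star|\le s$. Let $Y=(|x|-R_1)_+\,x/|x|$, which is Lipschitz and vanishes on $|x|\le R_1$. For $|x|>R_1$ we have $F\ge m(|x|-s)^2-ms^2\ge m|x||Y|$, so
\[
\ip Y{\nabla F}\ge\frac{|Y|}{|x|}\,r_1F\ge r_1m|Y|^2,\qquad \Div Y=d-\frac{(d-1)R_1}{|x|}\le d.
\]
With $\tau=\beta r_1m/2$, Lemma~\ref{lem:hardy} thus applies to the field $\tau Y$ and $W=\tau^2|Y|^2-\tau d$. Since $|w|^2\le(|Y|+\frac32R_1)^2\le2|Y|^2+5R_1^2$, it yields
\begin{equation}\label{eq:moment}
\int|w|^2f^2\dmu\le\frac8{(\beta r_1m)^2}\,\cE(f)+M\int f^2\dmu.
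\end{equation}
Taking $f=1$ shows that $S\le M$.

\emph{Step b: A Gaussian change of measure.} Let $K=\beta L$ and let $\nu=z^{-1}e^{-K|w|^2}\mu_\beta$, where $z$ is the normalizing constant. The potential $\beta F+K|w|^2$ of $\nu$ has Hessian at least $KI_d$, and $\log z\ge-KS$ by Jensen's inequality.

Let $f$ be a test function with $\int f^2\dmu=1$, and put $h=\sqrt z\,e^{K|w|^2/2}f$, so that $h^2\nu=f^2\mu_\beta$. Fact~\ref{fact:BE} gives
\begin{align*}
\Ent_{\mu_\beta}(f^2)+K\int|w|^2f^2\dmu+\log z=\Ent_\nu(h^2)
&\le\frac2K\int|\nabla f+Kfw|^2\dmu\\
&\le\frac4K\,\cE(f)+4K\int|w|^2f^2\dmu.
\end{align*}
Insert \eqref{eq:moment} and $-\log z\le KM$. By homogeneity, every test function $f$ satisfies
\[
\Ent_{\mu_\beta}(f^2)\le\Big(\frac4{\beta L}+\frac{24L}{\beta r_1^2m^2}\Big)\cE(f)+4\beta LM\int f^2\dmu.
\]
Finally take $f=\psi-\int\psi\dmu$, so that $\int f^2\dmu\le\CPI\,\cE(\psi)$. By Fact~\ref{fact:Rothaus},
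\[
\Ent_{\mu_\beta}(\psi^2)\le\Big(\frac4{\beta L}+\frac{24L}{\beta r_1^2m^2}+(2+4\beta LM)\,\CPI\Big)\cE(\psi),
\]
which is the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:wpi}}

Use the same field $X$. On $\cS\cap\{|x|\le R+1\}$ we now have only $\ip{X_1}{\nabla F}\ge-G/g(l)=1-\kappa$. So the first bound in \eqref{eq:three} becomes $\ip X{\nabla F}\ge\one_{\cU^c}-\kappa\one_\cS$, and the other two are unchanged. The right side of \eqref{eq:localize} then gains the term $2\kappa\int_\cS f^2\dmu$. The function $f$ chosen in Part 2 satisfies $|f|\le\osc\psi$, so this term is at most $2\kappa\mu_\beta(\cS)(\osc\psi)^2$. Under a local WPI, use $\int_\cU f^2\dmu\le\Cloc\,\cE(\psi)+\delta_{\mathrm{loc}}(\osc\psi)^2$ in the last line of Part 2. \qed

\section{Additional Discussion}

These remarks complete the comparison with \citet{CS}. The proofs above do not use them.

\begin{remark}[Explicit constants]\label{rem:constants}
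In their notation, their general proof gives $\CPI\le2\Cloc+2T/\beta$ for $\beta\ge2T(d+C')$, where $T=1+\tilde L/\tilde g(l)$. Their cutoff rises from $0$ to $1$ over a unit interval with zero initial slope, so its Hessian bound is at least $2$. Their definitions of $\tilde L$, $\tilde g$ and $C'$ then give
\[
\tilde L\ge6\Big(L_\Phi+\frac1{r_1}\Big),\qquad
\tilde g(l)\le\min\big\{g(l),\max\{l,r_2R\}\big\},\qquad
C'\ge\frac{12}{r_1^2r_2^2}.
\]
Hence $A\le T/6+\sqrt{C'/12}$ and $D\le A+dT/6$. It follows that
\[
4D\le\tfrac43Td+\tfrac13+C'\le2T(d+C'),\qquad 8A^2\le\tfrac43T^2(1+C').
\]
So our range of $\beta$ contains theirs, and on their range $8A^2/\beta^2\le2T/(3\beta)$.
\end{remark}

\begin{remark}[Smooth $\Phi$]
They also observe that the first inequality of Assumption~\ref{ass:tail} can be dropped if $\nabla\Phi$ is globally $L'$-Lipschitz and $g(u)\ge m'u-b'$. Lemma~\ref{lem:hardy} covers this variant too. Here $g(u)\ge\lambda u$ for $u\ge l$, with $\lambda=m'g(l)/(g(l)+b')$. Take $X=\nabla\Phi/(\lambda\max\{l,F\})$, which is essentially their weighting. By \eqref{eq:opt}, differentiating the denominator only lowers the divergence. So \eqref{eq:three} holds with
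\[
A=\frac{L_\Phi+L'R}{\lambda l}+\frac{L'}{\lambda r_2},\qquad D=\frac{dL'}{\lambda l},
\]
and Part 2 is unchanged. In Step a, use the field $\epsilon\beta\nabla\Phi$ with $\epsilon=mm'/(4L'^2)$. Lemma~\ref{lem:hardy} then applies with
\[
W=\epsilon\beta^2\Big(\frac{mm'}2|w|^2-m'b-b'-\frac{dL'}\beta-2\epsilon(L_\Phi+L's)^2\Big).
\]
This gives \eqref{eq:moment} with coefficients $O(1/\beta^2)$ and $O(1+d/\beta)$, and Step b proceeds as before.
\end{remark}

\end{document}
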